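# A Sharp Weight Threshold for Parameter-Expanded Reweighting Algorithms in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pólya-Gamma EM algorithm and Newton-Raphson fit a logistic regression by reweighted least squares, and they differ only in their weight functions. The PX-ECME algorithm of Henderson and Ouyang accelerates EM by rescaling each update. Lighter weights would accelerate it further, and we determine how much lighter they can be. We consider unpenalized problems with a unique maximum likelihood estimate, and even, continuously differentiable weight functions lying between those of Newton-Raphson and EM. With or without rescaling, the threshold is one half of the EM weight. Weights strictly above it converge from every start. Weights that fall below it anywhere fail from the zero start on some unweighted data set with two covariates. Hence no always-convergent member of the class enlarges the spectral gap of PX-ECME by more than a factor of two, and this factor is sharp. Our main result covers every weight function in the class that falls below the threshold, is analytic and satisfies a tail condition; Newton-Raphson is one example. In exact arithmetic, deciding whether the iteration converges from zero is then PSPACE-hard, and convergence can take exponentially many iterations in the number of covariates. Both statements hold for unweighted data with bounded integer covariates on which EM and PX-ECME converge linearly at a dimension-free rate.

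## 1 Introduction

Maximum likelihood estimates in logistic regression are usually computed by iteratively reweighted least squares. Newton-Raphson gives an observation a weight that decays exponentially in its linear predictor. The EM algorithm derived from the Pólya-Gamma representation (Polson et al., 2013; Scott and Sun, 2013) gives it a weight that decays only like the reciprocal of the linear predictor. These heavier tails make EM monotone, but they also make it slow.

Henderson and Ouyang (2023) proposed multiplying each EM update by the scalar that maximizes the likelihood. The resulting parameter-expanded ECME (PX-ECME) algorithm remains monotone, has a local rate no worse than that of EM, and was often about ten times faster in their experiments. They plot the two weight functions together. They also observe that the first Newton-Raphson step from zero is an EM step, and they give a numerical example with very unequal case weights in which Newton-Raphson diverges nonetheless. This suggests an improvement that costs nothing per iteration: use a weight function between the two curves, and rely on the zero start and the rescaling for stability.

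In this article, we find the limit of that improvement among even, continuously differentiable weight functions, for unpenalized problems with a unique maximizer. Convergence is guaranteed if the weight always exceeds half the EM weight, and the guarantee is lost if it is anywhere smaller. The zero start, equal case weights and rescaling do not lower this threshold, even when all three are combined. It follows that the best possible gain over PX-ECME in this class is a factor of two in the spectral gap.

One might still hope to use lighter weights after screening the data for trouble. Our main result shows that exact screening is intractable unless P = PSPACE. For every analytic weight function $w$ in the class that falls below the threshold and satisfies $uw'(u)\to0$, the iteration started at zero can simulate a space-bounded Turing machine, converging exactly when the machine accepts. For example, the equal mixture of the EM and Newton-Raphson weights always converges, whereas convergence is PSPACE-hard to decide for the mixture with 49% EM weight.

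Several earlier results are close to ours. De Leeuw and Lange (2009) and Anceschi et al. (2024) show that the bound of Jaakkola and Jordan (2000), which underlies EM, is the best separable quadratic minorizer. That result restricts minorization arguments, but a convergent algorithm need not come from a minorizer. The sufficiency half of our threshold is the familiar step-doubling argument (de Leeuw and Heiser, 1980; see also Yu, 2012), and we claim no novelty for it. Failures of Newton-Raphson are discussed by Böhning and Lindsay (1988), Marschner (2011) and Mount (2012). Meng et al. (2024) use observations on extreme scales to construct stable cycles of gradient descent in logistic regression. PSPACE-hardness of predicting an algorithm's behavior is known for the simplex method (Fearnley and Savani, 2015) and online gradient descent (Chatziafratis et al., 2019). Our contributions are the necessity of the threshold under a zero start and rescaling, and the fact that hardness begins immediately below it.

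Section 2 reviews the three algorithms. Section 3 gives the threshold and its consequence for the rate of convergence. Section 4 states the hardness result and describes the construction, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Review of EM, PX-ECME and Newton-Raphson for Logistic Regression

Consider responses $y_i\in\{0,1\}$, covariates $x_i\in\mathbb R^p$ and case weights $s_i>0$, for $i=1,\dots,n$. The log-likelihood is
$$
\ell(\beta)=\sum_{i=1}^n s_i\{(y_i-\tfrac12)x_i^T\beta-\phi(x_i^T\beta)\},\qquad \phi(u)=\log\{2\cosh(u/2)\}.
$$
A data set is *unweighted* if all $s_i=1$. It is *regular* if the $x_i$ span $\mathbb R^p$ and $\ell$ attains its maximum. The maximizer $\beta^*$ is then unique, and the superlevel sets of $\ell$ are compact.

Put $\psi(u)=\phi'(u)=\tfrac12\tanh(u/2)$. The EM and Newton-Raphson weight functions are
$$
\omega(u)=\psi(u)/u,\qquad \omega^{NR}(u)=\psi'(u).
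$$
Both equal $1/4$ at zero, and $\omega^{NR}(u)/\omega(u)=u/\sinh u$. For a positive function $w$, define
$$
A_w(\beta)=\sum_i s_i w(x_i^T\beta)x_ix_i^T,\qquad G_w(\beta)=\beta+A_w(\beta)^{-1}\nabla\ell(\beta).
$$
EM iterates $G_w$ with $w=\omega$, and Newton-Raphson does so with $w=\omega^{NR}$. PX-ECME follows each EM step by maximizing $\ell$ over scalar multiples of the result. Monotonicity of EM follows from the inequality of Jaakkola and Jordan (2000),
$$
\phi(u+h)\le\phi(u)+\psi(u)h+\tfrac12\omega(u)h^2\qquad(u,h\in\mathbb R).\tag{1}
$$

## 3 A Convergence Threshold for the Weight Function

### 3.1 A Family of Parameter-Expanded Reweighting Algorithms

Let $\mathcal W$ be the set of even, continuously differentiable functions $w$ with $\omega^{NR}\le w\le\omega$. Each $w\in\mathcal W$ defines two procedures.

> **Algorithm 1** (IRLS($w$) and PX($w$)). Given $\beta^{(0)}$, repeat the following for $t=0,1,2,\dots$
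>
> 1. Compute $\tilde\beta=G_w(\beta^{(t)})$.
> 2. For IRLS($w$), take $\rho=1$. For PX($w$), take $\rho\in\mathbb R$ to maximize $\ell(\rho\tilde\beta)$.
> 3. Set $\beta^{(t+1)}=\rho\tilde\beta$.

**Theorem 1.** *Let $w\in\mathcal W$.*

*(a) If $w(u)>\omega(u)/2$ for all $u$, then IRLS($w$) and PX($w$) are monotone and converge to $\beta^*$, from every start and on every regular data set.*

*(b) If $w(u)<\omega(u)/2$ for some $u$, there is a regular unweighted data set with $p=2$ and integer covariates on which neither procedure converges from $\beta^{(0)}=0$.*

In particular, the mixture $w_\alpha=\alpha\omega+(1-\alpha)\omega^{NR}$, with $0\le\alpha\le1$, converges on all regular data sets exactly when $\alpha\ge1/2$.

### 3.2 Best Possible Rate of Convergence

Let $r_w$ be the spectral radius of the Jacobian of the PX($w$) mapping at $\beta^*$, so that $1-r_w$ is its spectral gap. Then $r_{PX}=r_\omega$ is the rate studied in Theorem 1 of Henderson and Ouyang (2023).

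**Theorem 2.** *Suppose that $w\in\mathcal W$ and that PX($w$) converges from zero on every regular unweighted data set with $p=2$. Then, on every regular data set with $p\ge2$ and $\beta^*\ne0$,*
$$
1-r_{PX}\le 1-r_w\le 2(1-r_{PX}).
$$
*The function $w_{1/2}$ satisfies the hypothesis, and for it the constant 2 cannot be reduced.*

## 4 Behavior Below the Threshold

### 4.1 Hardness and Exponentially Slow Convergence

**Theorem 3.** *Let $w\in\mathcal W$ be real analytic, with $uw'(u)\to0$ as $u\to\infty$ and $w(u)<\omega(u)/2$ for some $u$. There are constants $C,\kappa>0$, depending only on $w$, and a class $\mathcal D$ of regular unweighted data sets with the following properties. Each member has $n\le Cp$ and integer covariates bounded by $C$ in absolute value. For each of IRLS($w$) and PX($w$), run from zero in exact arithmetic:*

*(a) It is PSPACE-hard to decide whether the iterates converge, even for inputs promised to lie in $\mathcal D$.*

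*(b) For infinitely many $p$, there is a data set in $\mathcal D$ on which the iterates converge to $\beta^*$, but*
$$
\ell(\beta^*)-\ell(\beta^{(t)})\ge\kappa n\qquad\text{for }1\le t\le2^{\kappa p}.
$$

*In contrast:*

*(c) On every data set in $\mathcal D$ and from every start, each EM or PX-ECME iteration multiplies $\ell(\beta^*)-\ell(\beta)$ by at most $1-\kappa$.*

The theorem applies to every $w_\alpha$ with $\alpha<1/2$, including Newton-Raphson.

An intercept can be added to all of our examples. Append the observation $(-x_i,1-y_i)$ for each $(x_i,y_i)$, and then append a column of ones. By symmetry, the intercept stays at zero from the zero start, and the other coefficients evolve as before.

### 4.2 Removing Offsets and Prescribed Starting Values

It is easier to build examples when offsets and an arbitrary start are allowed, so we first show that both can be removed. From now on, $\|\cdot\|$ is the maximum norm or its induced matrix norm. The integer $N$ is a size parameter, and no constant depends on it.

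Consider negative log-likelihoods of the form
$$
F(\theta)=\tfrac12N\Lambda z^2+\sum_i s_i\phi\{L_i(\theta)\},\qquad \theta=(z,v)\in\mathbb R\times\mathbb R^{O(N)},
$$
where $\Lambda>0$ and the $L_i$ are affine. Put $q(u)=u\{\omega(u)-w(u)\}$. This function is odd, satisfies $0\le q\le1/2$ on $[0,\infty)$, and is $o(u)$ at zero. Since $\psi(u)+w(u)(u^+-u)=w(u)u^++q(u)$, the reweighting step $\theta^+=G(\theta)$ for $F$ solves
$$
N\Lambda z^+\nabla z+\sum_i s_i\big[w\{L_i(\theta)\}L_i(\theta^+)+q\{L_i(\theta)\}\big]\nabla L_i=0.\tag{2}
$$
We *normalize* this linear system by dividing its $z$-equation by $N$. A family of such functions is *uniform* on the box $\|\theta\|\le R$ if:

- there are $O(N)$ functions $L_i$, each involving $O(1)$ coordinates, and each coordinate of $v$ occurs in $O(1)$ of them;
- $\Lambda$, the $s_i$ and the coefficients of the $L_i$ come from a fixed finite set;
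- the normalized matrix of (2) has a uniformly bounded inverse on the box.

Write $C_0=1+\sup\|\nabla L_i\|_1$, where the supremum is over the family.

**Proposition 1.** *Let $w\in\mathcal W$ and $\xi>0$. Take a uniform family, and points $\theta^0$ in its box with entries from a fixed finite set. There is a $\nu\in(0,1)$ such that each pair $(F,\theta^0)$ can be converted in polynomial time into a regular unweighted data set with coefficients $\beta=(c,\theta)$. The data set has $O(N)$ rows, each with $O(1)$ nonzero entries from a fixed finite set of rationals. For both IRLS($w$) and PX($w$):*

*(i) The step from zero satisfies $|c^+-1|\le\nu$ and $\|\theta^+-\theta^0\|\le\xi$.*

*(ii) If $|c-1|\le\nu$ and $\|\theta\|\le R$, then $|c^+-1|\le\nu$ and $\|\theta^+-G(\theta)\|\le\xi$.*

*(iii) In (ii), each linear predictor changes by at most $1/4+C_0\|\theta^+-\theta\|$.*

Multiplying all covariates by a common denominator makes them bounded integers and only rescales the iterates.

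### 4.3 Description of the Construction

A *cellular automaton* consists of a finite alphabet $\Sigma$ and a rule $f:\Sigma^3\to\Sigma\cup\{\dagger\}$. A configuration $\sigma\in\Sigma^N$ has successor $\sigma'_j=f(\sigma_{j-1},\sigma_j,\sigma_{j+1})$, where the indices $0$ and $N+1$ are read as $1$ and $N$. The configuration *fires* if $\dagger$ eventually appears, and does so for the first time in all cells at once. It is *valid* if it either fires or never produces $\dagger$.

Our construction uses $z$ as a clock. Because $w$ falls below $\omega/2$, the clock can alternate between two values $\pm z_0$. The vector $v$ has two halves, and the sign of $z$ determines which half computes the next configuration into the other. The encoding follows the classical simulation of automata by neural networks (Minsky, 1967), and the alternation is the two-phase clocking of digital circuits.

The remaining difficulty is to stop the clock, which must carry far more weight than the coefficients it controls. We tune it to the point where its cycle is about to disappear. The small feedback from $v$ then sustains the cycle during the computation and destroys it after firing.

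A *$\xi$-orbit* is a sequence with $\|\theta_{t+1}-G(\theta_t)\|\le\xi$ whenever $\theta_0,\dots,\theta_t$ all lie in the box.

**Proposition 2.** *Let $w$ be as in Theorem 3, and fix a cellular automaton. There are a uniform family and constants $z_0>\tau>\xi>0$ with $C_0\tau\le1/8$, such that $\|G(\theta)\|\le\tau-\xi$ whenever $\|\theta\|\le\tau$. The dimension of $v$ is proportional to $N$, and $N$ of the $L_i$ equal $z$.*

*Each valid $\sigma\in\Sigma^N$ determines in polynomial time a member $F$ and a point $\theta^0$ in the box, with entries from a fixed finite set. Every $\xi$-orbit starting within $\xi$ of $\theta^0$ stays in the box and satisfies:*

*(i) $(-1)^tz_t\ge z_0$ up to the firing time, and for all $t$ if $\sigma$ never fires;*

*(ii) $\|\theta_t\|\le\tau$ for all large $t$ if $\sigma$ fires.*

## 5 Discussion

Within $\mathcal W$, the weights used by PX-ECME are within a factor of two of the best that are compatible with guaranteed convergence. The mixture $w_{1/2}$ keeps the guarantee, never has a worse local rate, and requires only a change in the weight formula.

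These are worst-case results. The constants in Theorem 3 arise from several nested limits, and the examples say little about typical data. Our theorems do not cover penalties, line searches along the step, or methods with memory such as Anderson acceleration. We also leave unclassified the functions that touch $\omega/2$ without falling below it, although this does not affect Theorem 2. Finally, Theorem 3 gives only a lower bound on the complexity of deciding convergence. We do not prove a matching upper bound.

## Appendix A. Proof of Proposition 1

We use two elementary facts here and in Appendix B. First, if $\|A^{-1}\|\le C$ and $\|E\|\le1/(2C)$, then $\|(A+E)^{-1}\|\le2C$ and
$$
\|(A+E)^{-1}(b+e)-A^{-1}b\|\le2C(\|e\|+C\|E\|\|b\|).\tag{3}
$$
Second, write
$$
\bar w(h,l)=\tfrac12\{w(h+l)+w(h-l)\},\qquad \tilde w(h,l)=\tfrac12\{w(h+l)-w(h-l)\},
$$
and similarly for $q$ and $\psi$. For affine functions $h$ and $l$, the pair $\frac s2\{\phi(h+l)+\phi(h-l)\}$ contributes
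$$
s(\bar w\,h^++\tilde w\,l^++\bar q)\nabla h+s(\bar w\,l^++\tilde w\,h^++\tilde q)\nabla l\tag{4}
$$
to (2). A superscript $+$ denotes evaluation at the next point.

**Step 1: rational constants.** Replace $\frac12N\Lambda z^2$ by $N$ copies of $4\Lambda\varepsilon_1^{-2}\phi(\varepsilon_1z)$. Their normalized contribution is
$$
4\Lambda\{w(\varepsilon_1z)z^++q(\varepsilon_1z)/\varepsilon_1\},
$$
which tends to $\Lambda z^+$ as $\varepsilon_1\to0$. Next replace the finitely many irrational constants, including entries of $\theta^0$, by nearby rationals.

Each normalized equation is a sum of $O(1)$ terms, or $N^{-1}$ times a sum of $O(N)$ terms. On the box, these terms depend uniformly continuously on the constants. By (3), we can make both replacements while keeping the inverse bounded, keeping $\|\nabla L_i\|_1\le C_0$, and changing $G$ and $\theta^0$ by at most $\xi/2$. It remains to treat the modified family with tolerance $\xi/2$.

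**Step 2: the data.** Put $d_k=\theta_k-\theta_k^0c$. Let $n_k=N$ for the coordinate $z$, and $n_k=1$ otherwise. Define
$$
\begin{aligned}
-\ell(c,\theta)={}&\sum_i s_i\phi\{\nabla L_i^T\theta+cL_i(0)\}
+\frac B2\sum_k n_k\{\phi(K_1c+d_k)+\phi(K_1c-d_k)\}\\
&+JN\{\phi(\varepsilon_2c)-\varepsilon_2^2c/4\}.
\end{aligned}
$$
The positive rationals $B,K_1,\nu,\varepsilon_2,J$ are chosen in that order, with $\varepsilon_2<1$.

Each term in the first line is a covariate vector whose weight is split equally between $y=0$ and $y=1$. The second line is a covariate vector with success fraction $1/2+\varepsilon_2/4$. The covariates span the space and each occurs with both responses, so the data set is regular. Multiplying the weights by a common denominator and repeating rows gives $O(N)$ unweighted rows without changing either algorithm.

**Step 3: the equations for $\theta^+$.** At $\beta=0$, the normalized equations have the form
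$$
\tfrac B4(\theta^+-\theta^0c^+)+A_0\theta^++b_0c^+=0,
$$
where $A_0$ and $b_0$ are bounded and do not depend on $B$ or $K_1$. Thus $\theta^+=\{\theta^0+O(1/B)\}c^+$. Choose $B$ so that the error term is at most $\xi/8$.

Now let $\|\theta\|\le R$ and $c=c^+=1$. By (4) and the identity $\tilde q=\tilde\psi-h\tilde w-l\bar w$, the $k$th normalized equation is that of (2) plus
$$
B\{\bar w(K_1,d_k)(d_k^+-d_k)+\tilde\psi(K_1,d_k)\}.
$$
Both $\bar w$ and $\tilde\psi$ tend to zero uniformly as $K_1\to\infty$. By (3), for large $K_1$ the inverse remains bounded and the solution is within $\xi/8$ of $G(\theta)$.

By uniform continuity, we can now choose $\nu$ with the following properties. Suppose that $\beta=0$, or that $|c-1|\le\nu$ and $\|\theta\|\le R$. Then $\|\theta^+\|=O(1+|c^+|)$ for every $c^+$, and $\theta^+$ is within $\xi/4$ of its target whenever $|c^+-1|\le\nu$. The coefficients of $c$ in the linear predictors are already bounded, so decreasing $\nu$ also ensures (iii).

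**Step 4: the equation for $c^+$ and the rescaling.** Substitute for $\theta^+$ in the $c$-equation and divide by $JN\varepsilon_2^2$. This gives
$$
w(\varepsilon_2c)c^++q(\varepsilon_2c)/\varepsilon_2-\tfrac14=O\{(J\varepsilon_2^2)^{-1}\}(1+|c^+|).
$$
Hence $c^+\to1$ uniformly as $J\to\infty$ and then $\varepsilon_2\to0$. This proves the claims for IRLS($w$).

For the resulting point $\beta^+$, the bound $|\psi|\le1/2$ gives, uniformly in $\rho$,
$$
-\frac{d}{d\rho}\ell(\rho\beta^+)=JN\varepsilon_2c^+\{\psi(\varepsilon_2\rho c^+)-\varepsilon_2/4\}+O(N).
$$
The maximizer therefore satisfies $\rho c^+\to\psi^{-1}(\varepsilon_2/4)/\varepsilon_2$ as $J\to\infty$, and this limit tends to 1 as $\varepsilon_2\to0$. So $\rho$ can be made uniformly as close to 1 as needed, which proves the claims for PX($w$). ∎

## Appendix B. Proof of Proposition 2

We choose constants in the order $R,r,\varepsilon,\gamma,K,\tau,\delta,\xi$. Scalar functions act on vectors coordinatewise. The hypotheses give $q(u)=O(u^3)$ and $4w(u)=1+O(u^2)$ at zero. They also give $q'=\omega^{NR}-w-uw'\to0$ at infinity.

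**Step 1: the clock.** The step for $\phi(z)+\lambda z^2/2$ is $z^+=-T_\lambda(z)$, where
$$
T_\lambda(z)=\frac{q(z)}{w(z)+\lambda}=z+z\,\frac{\omega(z)-2w(z)-\lambda}{w(z)+\lambda}.\tag{5}
$$
The function $\omega-2w$ is negative at zero, positive somewhere, and tends to zero at infinity. Let $\lambda_0\in(0,1/4)$ be its maximum and $z_0$ its smallest positive maximizer. This maximizer is isolated, by analyticity.

Put $T=T_{\lambda_0}$. Then $T$ is odd, $T(z_0)=z_0$ and $T'(z_0)=1$. Moreover, $0\le T(z)\le z$ for $z\ge0$. The second inequality is strict on $(0,z_0)$ and immediately to the right of $z_0$.

**Step 2: encoding the automaton.** The function $g=q/(1+w)$ is analytic, bounded and nonconstant. It therefore has infinitely many nonzero Taylor coefficients at zero.

The six functions $\mu\mapsto g(k\mu)$ and $\mu\mapsto\mu g'(k\mu)$, for $k=1,2,3$, are linearly independent. Indeed, a linear relation with coefficients $\alpha_k,\alpha'_k$ would give
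$$
\sum_{k=1}^3(\alpha_k+\alpha'_km/k)k^m=0
$$
for infinitely many $m$. Comparing orders of growth shows that all the coefficients vanish.

We can thus choose $\mu_1,\dots,\mu_6$, necessarily nonzero, at which these functions have a nonsingular evaluation matrix. Then there are $\chi_1,\dots,\chi_6$ for which $\Theta(u)=\sum_m\chi_mg(\mu_mu)$ satisfies
$$
\Theta(0)=\Theta(1)=\Theta(2)=0,\qquad\Theta(3)=1,\qquad\Theta'(k)=0\quad(k=0,1,2,3).
$$
The conditions at zero hold automatically.

Let $o(\sigma)_{j,\varsigma}$ be the indicator that $\sigma_j=\varsigma$, for $\varsigma\in\Sigma$. The fired configuration, denoted $\dagger$, has $o(\dagger)=0$. For $\pi\in\Sigma^3$, define linear maps
$$
(Po)_{j,\pi,m}=\mu_m(o_{j-1,\pi_1}+o_{j,\pi_2}+o_{j+1,\pi_3}),\qquad
(Qa)_{j,\varsigma}=\sum_{\pi:f(\pi)=\varsigma}\ \sum_m\chi_ma_{j,\pi,m}.
$$
At $o=o(\sigma)$, the sum in parentheses is 3 if $\pi$ is the neighborhood of cell $j$, and is 0, 1 or 2 otherwise. Hence $o\mapsto Qg(Po)$ has value $o(\sigma')$ and derivative zero at $o(\sigma)$.

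Put $M=PQ$ and $R=z_0+2+\|M\|+\|P\|$. The matrix $M$ couples only neighboring cells. For $v=(a,b)$, let
$$
\Gamma(v)=(Mg(a),-g(a)),\qquad U(\sigma)=\{Po+e:\|o-o(\sigma)\|\le r,\ \|e\|\le r^2\}.
$$
Note that $\|\Gamma(v)\|\le R-1$. For a sufficiently small $r\le1/4$, the following hold.

- **(N1)** If $\sigma\in\Sigma^N$, $a\in U(\sigma)$ and $\|a'-Mg(a)\|\le r^2$, then $a'\in U(\sigma')$.
- **(N2)** If $\sigma\in\Sigma^N$ and $a\in U(\sigma)$, then each cell has a coordinate of $a$ of absolute value at least $|\mu_1|$.
- **(N3)** If $a\in U(\dagger)$, then $\|\Gamma(v)\|\le r/2$.
- **(N4)** If $\|v\|\le r$, then $\|\Gamma(v)\|$ and $\|q(v)/w(v)\|$ are at most $\|v\|/4$.

Here (N1) follows from $Qg(a)=o(\sigma')+O(r^2)$. For (N2), note that $Po(\sigma)$ has a coordinate $3\mu_1$ in each cell. Statements (N3) and (N4) follow from $q(u)=O(u^3)$. Set $\eta=r^2/(2R)$.

**Step 3: one phase.** Define weights $s_i$ and linear forms $l_i$ by
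$$
\sum_is_i\phi\{l_i(v)\}=\mathbf 1^T\big[\phi(a)+4\varepsilon^{-2}\phi(\varepsilon a)+4\varepsilon^{-2}\phi\{\varepsilon(b+Ma)\}\big].\tag{6}
$$
This objective separates in the coordinates $a$ and $e=b+Ma$, and its reweighting step is
$$
a^+=-\frac{q(a)+4q(\varepsilon a)/\varepsilon}{w(a)+4w(\varepsilon a)},\qquad
e^+=-\frac{q(\varepsilon e)}{\varepsilon w(\varepsilon e)}.
$$
On $\|v\|\le R$, it follows that $v^+=(-g(a),Mg(a))+O(\varepsilon^2)\|v\|$. Fix $\varepsilon$ so that this error is at most $\eta\|v\|/4$. The change of coordinates and its inverse are bounded, so the matrix of this step has a bounded inverse.

Define
$$
m_0=\frac1{4N}\sum_is_i,\qquad D(v)=\frac1N\sum_is_i\big[\tfrac14-w\{l_i(v)\}\big],\qquad\Delta=\tfrac14-\omega(\mu_1)>0.
$$
Then $m_0$ is a constant and $D(v)=O(\|v\|)$. All terms of $D$ are nonnegative, and $\omega$ decreases on $[0,\infty)$. By (N2), therefore, $D(v)\ge\Delta$ whenever $a\in U(\sigma)$ with $\sigma\in\Sigma^N$.

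**Step 4: coupling to the clock.** Put
$$
l_{i1}=l_i(a,b),\quad l_{i2}=l_i(b,a),\quad h_1=K(z-z_0),\quad h_2=K(z+z_0).
$$
Let $\lambda_1=2K^2(m_0-\Delta/2)$ and $\lambda=\lambda_0-\delta\lambda_1$. Our objective is
$$
F=\frac N\delta\Big\{\phi(z)+\frac\lambda2z^2\Big\}+\sum_{k=1}^2\sum_i\frac{s_i}2\{\phi(h_k+l_{ik})+\phi(h_k-l_{ik})\}+\gamma\mathbf 1^T\phi(v).
$$
We count $(N/\delta)\phi(z)$ as $N$ terms. By (4), the step equations are
$$
\sum_{i,k}s_i(\bar w\,l_{ik}^++\tilde w\,h_k^++\tilde q)\nabla l_{ik}+\gamma\{w(v)v^++q(v)\}=0,\tag{7}
$$
$$
\{w(z)+\lambda\}z^++q(z)+\delta H=0,\qquad H=\frac KN\sum_{i,k}s_i(\bar w\,h_k^++\tilde w\,l_{ik}^++\bar q).\tag{8}
$$
Functions carrying a bar or tilde are evaluated at $(h_k,l_{ik})$.

The function $F$ is invariant under $\iota(z,a,b)=(-z,b,a)$, so $G$ commutes with $\iota$. Write $(z',v')=\iota G(z,v)$. We claim that $\gamma$, $K$, a constant $C_1\ge1$ and an arbitrarily small $\tau$ can be chosen so that the following hold on the box, for all sufficiently small $\delta$.

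- **(S1)** The family is uniform, $z'=T(z)+O(\delta)$, and $\|v'\|\le C_1\|v\|$.
- **(S2)** If $|z-z_0|\le\tau$, then $\|v'-\Gamma(v)\|\le\eta\|v\|$.
- **(S3)** If $|z|\le\tau$ and $\|v\|\le r$, then $\|v'\|\le\|v\|/2$.
- **(S4)** Suppose $|z-z_0|\le\tau$. If $D(v)\ge\Delta$, then $z'\ge T(z)+\delta$. If $\|v\|\le\tau$, then $z'\le T(z)-\delta$.

**Step 5: proof of (S1)–(S4).** Treat $z^+$ as a free variable, and let $V(z,z^+,v)$ be the solution of (7). It does not depend on $\delta$. We first examine two values of $(z,z^+)$.

*The point $(z_0,-z_0)$.* Here $h_1=0$, so the terms of (7) with $k=1$ are exactly the step equations of (6). For $k=2$ we have $h_2=2Kz_0$ and $h_2^+=0$. As $K\to\infty$, these terms have $\bar w=o(1)$ and $\tilde q=o(1)\|v\|$. By (3), taking $\gamma$ small and then $K$ large gives
$$
\|V(z_0,-z_0,v)-(-g(a),Mg(a))\|\le\eta\|v\|/2.\tag{9}
$$
Since $h_1^+=-2Kz_0$, the terms of $H$ with $k=1$ sum to $-2K^2z_0\{m_0-D(v)\}$. Those with $k=2$ sum to $O(K)$, because $w$, $q$ and $V$ are bounded independently of $K$. Thus
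$$
H+\lambda_1z_0=2K^2z_0\{D(v)-\Delta/2\}+O(K).\tag{10}
$$
For large $K$, this is at least 2 when $D\ge\Delta$, and at most $-2$ when $D\le\Delta/4$.

*The point $(0,0)$.* Here $h_k=h_k^+=\mp Kz_0$. The tail condition gives $\bar w=o(1)$ and $\tilde w\,h_k^++\tilde q=o(1)\|v\|$. For large $K$, (3) gives
$$
\|V(0,0,v)+q(v)/w(v)\|\le\eta\|v\|/2.\tag{11}
$$
Now fix $K$. This also fixes $C_0$.

*General points.* Order the coordinates of $v$ by cell. The matrix $A$ of (7) is symmetric and has bounded bandwidth, say $b_1$. Its eigenvalues lie in a fixed interval $[e_0,e_1]$, with $e_0=\gamma\min_{|u|\le R}w(u)>0$. Each row of $(I-A/e_1)^j$ has at most $2b_1j+1$ nonzero entries, and Euclidean norm at most $(1-e_0/e_1)^j$. The Neumann series gives
$$
\|A^{-1}\|\le e_1^{-1}\sum_{j\ge0}(2b_1j+1)^{1/2}(1-e_0/e_1)^j=O(1).
$$
This is a simple form of the band matrix estimate of Demko et al. (1984).

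The functions $\tilde w$ and $\tilde q$, and their $h$-derivatives, are smooth and vanish at $l=0$. For bounded $(z,z^+)$, it follows that $V$ and its derivatives in $z$ and $z^+$ are $O(\|v\|)$. After substituting $V$, the quantity $H$ is affine in $z^+$ with bounded coefficients, and is uniformly Lipschitz in $(z,z^+)$ on bounded sets.

Equation (8) now gives $z^+=-T(z)+O(\delta)$. The normalized matrix has bounded off-diagonal blocks, and its scalar Schur complement is $\{w(z)+\lambda\}/\delta+O(1)$. Its inverse is therefore bounded for small $\delta$. The other uniformity conditions hold by construction, which proves (S1).

Choose $\tau<\min(r,z_0/2)$ so that $C_0\tau\le1/8$, $T(z_0+\tau)<z_0+\tau$, and $0<T'\le3/2$ on $[z_0-\tau,z_0+\tau]$. Require also that $D(v)\le\Delta/4$ when $\|v\|\le\tau$.

If $z$ is within $\tau$ of $z_0$ or of $0$, then for small $\delta$ the pair $(z,z^+)$ is within $2\tau$ of the corresponding point examined above. Decreasing $\tau$ makes the additional errors in (9) and (11) at most $\eta\|v\|/2$. This proves (S2) and, with (N4), (S3).

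Finally, (8) can be written as
$$
\{w(z)+\lambda_0\}\{z'-T(z)\}=\delta(H+\lambda_1z').
$$
For small $\tau$ and $|z-z_0|\le\tau$, the last factor differs from (10) by at most 1. Since $0<w+\lambda_0\le1$, this proves (S4).

**Step 6: orbits before firing.** Replace $\theta_t$ by $\iota^t\theta_t$, which is a $\xi$-orbit of $\iota G$. Take
$$
\theta^0=(z_0+\tau/2,\,Po(\sigma),\,0),\qquad \xi\le\min(\tau/4,\,r^2/2,\,\delta/2),
$$
and let $\sigma^t$ be the configuration at time $t$. We show by induction that, up to the firing time,
$$
z_t\in[z_0,z_0+\tau],\qquad a_t\in U(\sigma^t),\qquad\|v_t\|\le R.
$$
These conditions hold at $t=0$. If they hold at a time before firing, (S4) and (S1) give, for small $\delta$,
$$
z_0\le T(z_t)+\delta-\xi\le z_{t+1}\le T(z_0+\tau)+O(\delta)\le z_0+\tau.
$$
By (S2), $\|v_{t+1}-\Gamma(v_t)\|\le\eta R+\xi\le r^2$. Now (N1) completes the induction and proves (i).

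**Step 7: orbits after firing.** Suppose that firing occurs at time $t_0$. By (S2) and (N3), $\|v_{t_0+1}\|\le r$. While the orbit stays in the box, we have $z_{t+1}=T(z_t)+O(\delta)$. Consider the upper, middle and lower intervals
$$
[z_0-\tau,z_0+\tau],\qquad(\tau,z_0-\tau),\qquad[-\tau,\tau].
$$
On the middle interval, $z-T(z)$ is bounded away from zero. Also, $T$ maps the lower interval into its interior, and maps $[0,z_0+\tau]$ into $[0,z_0+\tau)$. For small $\delta$, the clock therefore stays in the union of the three intervals and can move between them only downward. It spends at most $k_1$ steps in the middle interval, where $k_1$ does not depend on $\delta$.

Choose $k_0$ with $2^{-k_0}C_1^{k_1}\le1/2$. The map $T$ is Lipschitz and preserves $[z_0,z_0+\tau]$. Decreasing $\delta$ thus keeps $z_t$ in the upper interval for $t\le t_0+k_0$.

In the upper and lower intervals, (S2), (N4) and (S3) show that $\|v_t\|\le r$ implies
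$$
\|v_{t+1}\|\le\|v_t\|/2+\xi\le r.\tag{12}
$$
On entry to the middle interval, we thus have $\|v_t\|\le2^{-k_0}r+2\xi$. By (S1), throughout the crossing and on exit,
$$
\|v_t\|\le C_1^{k_1}\{2^{-k_0}r+(k_1+2)\xi\}\le r,
$$
provided that $\xi$ is small. So the orbit never leaves the box.

The clock cannot remain in the upper interval forever. If it did, (12) would eventually give $\|v_t\|\le\tau$, and (S4) would then give $z_{t+1}\le z_t-\delta/2$ at every later step. Hence the clock reaches the lower interval, and (12) proves (ii).

Finally, if $\|\theta\|\le\tau$, then $\|v'\|\le\tau/2$ and $|z'|\le\max_{|u|\le\tau}|T(u)|+O(\delta)$. Both are at most $\tau-\xi$ for small $\delta$ and $\xi$. ∎

## Appendix C. Proofs of Theorems 1, 2 and 3

We begin with a convergence criterion. Write $d=A_w^{-1}\nabla\ell$, evaluated at the current iterate. Suppose that, for some $\kappa_0>0$ and all sufficiently late iterations,
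$$
\ell(\beta+d)-\ell(\beta)\ge\kappa_0\,d^TA_wd.\tag{13}
$$
Rescaling cannot decrease $\ell$, and $\ell$ is bounded above, so $\nabla\ell^TA_w^{-1}\nabla\ell\to0$. Since $w\le1/4$, this gives $\nabla\ell\to0$. The iterates lie in a compact superlevel set, so they converge to $\beta^*$.

**Proof of Theorem 1.** (a) By (1) and the identity $\nabla\ell^Td=d^TA_wd$,
$$
\ell(\beta+d)-\ell(\beta)\ge\sum_is_i\{w(x_i^T\beta)-\tfrac12\omega(x_i^T\beta)\}(x_i^Td)^2\ge0.
$$
The iterates therefore stay in a compact set. On the corresponding range of linear predictors, $w-\omega/2\ge\kappa_0w$ for some $\kappa_0>0$. Thus (13) holds.

(b) Let $\lambda_0>0$ be the maximum of $\omega-2w$, and let $z_1>0$ be its largest maximizer. Formula (5) does not require analyticity. It gives $T_{\lambda_0}(z_1)=z_1$, $T'_{\lambda_0}(z_1)=1$, and $T_{\lambda_0}(z)<z$ for $z>z_1$.

Choose an interval $I=[z_1,z_2]$ on which $T'_{\lambda_0}>0$. For $\lambda$ slightly below $\lambda_0$, the map $T_\lambda$ is increasing on $I$, with $T_\lambda(z_1)>z_1$ and $T_\lambda(z_2)<z_2$. It thus maps $I$ into its interior.

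Apply Proposition 1 with $N=1$, $F=\phi(z)+\lambda z^2/2$, $\theta^0$ the midpoint of $I$, and $\xi$ small. For both procedures, the coefficient $z$ alternates between $I$ and $-I$ from the first iterate onward. ∎

**Proof of Theorem 2.** Let $V=-\nabla^2\ell(\beta^*)$. The Jacobian of $G_w$ at $\beta^*$ is $I-A_w^{-1}V$. As in Henderson and Ouyang (2023), implicit differentiation of $\beta^T\nabla\ell(\rho\beta)=0$ shows that the rescaling map has Jacobian
$$
I-\beta^*\beta^{*T}V/(\beta^{*T}V\beta^*).
$$
Conjugating by $V^{1/2}$ turns the product of the two Jacobians into $\Pi(I-B_w)$. Here $B_w=V^{1/2}A_w^{-1}V^{1/2}\preceq I$, and $\Pi$ is the orthogonal projection onto the complement of $V^{1/2}\beta^*$. This product has the same eigenvalues as $\Pi(I-B_w)\Pi$, so
$$
1-r_w=\min\{u^TB_wu:\ u^Tu=1,\ u\perp V^{1/2}\beta^*\}.
$$
By Theorem 1(b), the hypothesis forces $\omega/2\le w\le\omega$. Hence $B_\omega\preceq B_w\preceq2B_\omega$, which gives both inequalities.

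Theorem 1(a) applies to $w_{1/2}$. For sharpness, take two groups with covariates $(1,0)$ and $(0,1)$, each having $k\ge2$ successes and one failure. Then $\beta^*=(\log k,\log k)$ and $1-r_w=\omega^{NR}(\log k)/w(\log k)$. The ratio of the two gaps is $\omega(\log k)/w_{1/2}(\log k)$, which tends to 2. ∎

**Proof of Theorem 3.** We use two standard facts.

- Padding a PSPACE-complete language gives a deterministic one-tape Turing machine that uses only its input cells and accepts a PSPACE-complete language (see Garey and Johnson, 1979).
- The firing squad problem has a finite-state solution (Waksman, 1966). That is, there is a nearest-neighbor rule under which a row of any length, with marked ends, stays quiescent until its left cell is activated. Afterwards, all cells enter a firing state simultaneously and for the first time.

Give the machine an extra input symbol, on strings of which it counts through all binary strings of the same length and then accepts. Simulate the machine on one track of a cellular automaton. On acceptance, let the head move to the left end and activate a firing squad on a second track. Each input of length $N$ then gives a valid configuration, which fires exactly when the input is accepted. The counting input takes at least $2^N$ steps to fire.

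Apply Proposition 2 and then Proposition 1, and let $\mathcal D$ consist of the resulting data sets with denominators cleared. They have $p=\Theta(N)$ and $n=O(N)$. We argue in the coordinates $(c,\theta)$ used before clearing denominators. For either procedure, the $\theta$-components of $\beta^{(1)},\beta^{(2)},\dots$ form a $\xi$-orbit starting within $\xi$ of $\theta^0$.

(a) If the configuration never fires, then $z$ alternates in sign with $|z|\ge z_0$, so the iterates do not converge. If it fires, the iterates enter the set
$$
\mathcal Q=\{|c-1|\le\nu,\ \|\theta\|\le\tau\},
$$
which both procedures preserve. By Proposition 1(iii), the step $d$ from a point of $\mathcal Q$ changes each linear predictor by at most $1/4+2C_0\tau\le1/2$.

Since $|\phi'''|\le\phi''$, we have $\phi''(u+h)\le e^{1/2}\phi''(u)\le e^{1/2}w(u)$ for $|h|\le1/2$. Taylor's theorem gives (13) with $\kappa_0=1-e^{1/2}/2>0$. So the iterates converge exactly when the machine accepts. The reduction takes polynomial time and uses only finitely many rational constants, which depend on $w$ alone.

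(b) The preceding argument applies to any start in $\mathcal Q$, and so shows that $\beta^*\in\mathcal Q$ for every data set in $\mathcal D$. Put $u_i=x_i^T\beta$ and $u_i^*=x_i^T\beta^*$. Since $\nabla\ell(\beta^*)=0$,
$$
\ell(\beta^*)-\ell(\beta)=\sum_i\{\phi(u_i)-\phi(u_i^*)-\psi(u_i^*)(u_i-u_i^*)\},
$$
and every term is nonnegative. At least $N$ rows have linear predictor $z$. For the counting input, $|z|\ge z_0$ at iterations $1\le t\le2^N$, whereas $|z^*|\le\tau<z_0$. Each of these rows then contributes at least a positive constant, which proves (b).

(c) The rows have boundedly many bounded entries and $\beta^*\in\mathcal Q$, so $|u_i^*|\le C_2$ for a constant $C_2$. Consider the ratio
$$
\frac{\psi(u)-\psi(u^*)}{(u-u^*)\,\omega(u)},\qquad u\in\mathbb R,\quad|u^*|\le C_2.
$$
It extends to a positive continuous function, and it tends uniformly to $1\mp2\psi(u^*)$ as $u\to\pm\infty$. It is therefore bounded below by some $\kappa_1>0$.

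With $e=\beta^*-\beta$, it follows that
$$
\nabla\ell(\beta)^Te=\sum_i\{\psi(u_i)-\psi(u_i^*)\}(u_i-u_i^*)\ge\kappa_1e^TA_\omega(\beta)e.
$$
EM maximizes the quadratic minorizer given by (1). Comparing with the point $\beta+\kappa_1e$ shows that its gain is at least
$$
\kappa_1\nabla\ell^Te-\tfrac12\kappa_1^2e^TA_\omega e\ \ge\ \tfrac12\kappa_1\nabla\ell^Te\ \ge\ \tfrac12\kappa_1\{\ell(\beta^*)-\ell(\beta)\},
$$
where the last inequality is concavity. PX-ECME gains at least as much from the same point. ∎
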